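# Deep Sign Networks Freeze by Depth Five in the Plane and Train in Near-Linear Time on the Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeger and Pilanci proved that training a rectangular sign network on 1-D data is a Lasso problem whose dictionary stops growing at depth 3. That dictionary can be exponentially large. We strengthen their theorem in two directions.

First, we extend it to arbitrary 2-D data. For every width $m$ and every depth $L\ge5$, the dictionary consists of exactly the sign patterns whose two classes can be separated by $m$ lines. Depth 4 attains the resulting optimal value within a factor of 3, while depth 3 can lose a factor of order $\sqrt{m/\ln m}$.

Second, we solve the 1-D problem exactly in $O(N\log N)$ operations on $N$ samples, for every width, depth and target vector.

Neither result extends by one more dimension. In 3-D there is no width-independent freezing depth, and in 2-D training is NP-hard.

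## 1 Introduction

A sign neuron reports only which side of a hyperplane its input lies on. Networks of such neurons are cheap to evaluate, but their gradients carry no information about the hidden weights. Convex reformulations avoid this difficulty. With weight decay and enough parallel units, training becomes the Lasso problem

$$\min_{\mathbf z}\ \tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2+\beta\|\mathbf z\|_1. \tag{1}$$

The columns of $\mathbf A$, called *features*, are the vectors that one unit can output on the data. Together they form the *dictionary* [1, 2].

Zeger and Pilanci [1, Theorem 3.4] identified this dictionary for 1-D data. At width $m$ and any depth $L\ge3$, the features are the sign vectors with at most $m$ switches. They name the restriction on the data as a limitation, and the size of the dictionary as another: it has $\sum_{k\le m}\binom{N-1}{k}$ features up to sign. This paper addresses both limitations.

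### 1.1 Contributions

1. On arbitrary 2-D data, the dictionary freezes by depth 5 at every width. We describe it and give an explicit reconstruction (Theorem 3.2, Lemma 3.3).
2. On 2-D data, depth 4 is within a factor of 3 of every greater depth. No constant factor suffices for depth 3 (Theorem 3.4).
3. On 1-D data, the optimal fit is a clipped total variation estimate, computable exactly in $O(N\log N)$ operations (Theorem 4.2). With any number $k$ of units, the gap to the Lasso value is $O(k^{-2})$ (Corollary 4.3).
4. Dimension two is the limit for width-independent freezing. Unless P = NP, dimension one is the limit for polynomial-time training at all widths and depths (Proposition 3.5, Corollary 3.6).

### 1.2 Related Work

The reduction of deep threshold networks to a Lasso problem is due to Ergen et al. [2], whose dictionary is defined recursively through the layers. The only 2-D dictionary made explicit in [1] is for bias-free networks on a half-plane, where sorting by angle makes the problem one-dimensional. We allow biases and arbitrary samples.

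The first layer of a threshold network determines where its output can jump [3, 4]. Wang and Scott [5] study the class of all colorings of the resulting cells. The question here is whether layers of the *same* width can produce all these colorings. For $m$ lines, assigning one neuron to each cell, as in [3], takes order $m^2$ neurons. The memorization theorem of Rajput et al. [6], applied to the cells, gives $O(m\log^2m)$ neurons in $O(\log m)$ layers. We use two further layers of exactly $m$ neurons and one output neuron.

Our planar arguments draw on Varchenko and Gelfand [7], who expressed functions on cells as polynomials in halfspace indicators. The new step in Lemma 3.3 is that, modulo 2, a single neuron cancels all jumps across one line. Theorem 3.4 uses Baum's device of isolating the points on a hyperplane with two neurons [8]. Baum assumes general position, which fails for the binary codes of cells, and we replace that assumption with a rank bound.

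In one dimension, Buchheim and Hügging [9] and Buchheim [10] describe convex hulls of binary sequences with boundedly many switches. Lemma 4.1 is a sign-symmetric form of these descriptions. Its use of cumulative variation comes from [10], and its rounding step is systematic sampling. When every sign pattern is a feature, a sup-norm type penalty already appears in [2]. Our contribution in this setting is the exact near-linear solver. It builds on the fused Lasso path and thresholding arguments of [11, 12] and on parametric search [13].

## 2 Preliminaries

### 2.1 Notation and assumptions

The rows of $\mathbf X\in\mathbb R^{N\times d}$ are $N\ge2$ distinct samples, sorted when $d=1$. The target is $\mathbf y\in\mathbb R^N$, and $\beta>0$. We set $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise.

A *gate* is a function $\mathbf 1\{\phi\ge0\}$ with $\phi$ affine. Gates and sign neurons are interchangeable by an affine change in the next layer. Addition modulo 2 is written $\oplus$.

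Lines are in *general position* if no two are parallel and no three meet. Their *cells* are the components of the complement of their union, and $m$ such lines have $1+m+\binom m2$ cells. We write $s_i\in\{0,1\}$ for the side of the $i$th line, so each cell has a *code* $\mathbf s\in\{0,1\}^m$.

### 2.2 Neural net architectures

We use the rectangular networks of [1]. A *unit* of depth $L\ge3$ and width $m$ has $L-2$ fully connected layers of $m$ sign neurons, followed by one sign neuron. Every neuron has a bias and a trainable amplitude that multiplies its output. The network $f_L(\mathbf x;\theta)$ is a linear combination of $m_L$ units.

Let $\mathcal D_L\subset\{-1,1\}^N$ be the set of outputs on $\mathbf X$ of units whose last amplitude is 1. On finite data, biases can be shifted so that no preactivation is zero. Hence $\mathcal D_L=-\mathcal D_L$. An extra layer can copy a bit, so $\mathcal D_L\subset\mathcal D_{L+1}$. We keep both signs of each feature, which does not change the value of (1).

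### 2.3 Training problem

The training problem is

$$\inf_\theta\ \tfrac12\|f_L(\mathbf X;\theta)-\mathbf y\|_2^2+\tfrac\beta2\|\theta_w\|_2^2, \tag{2}$$

where $\theta_w$ lists the weights and amplitudes. Inner parameters can be shrunk toward zero without changing the network function. As in [1], optimal networks are understood up to this rescaling. Two problems are *equivalent* if their values agree and their solutions can be converted into each other.

**Lemma 2.1** ([2]; [1, Proposition E.9]). *In every dimension, (2) is equivalent to (1) with dictionary $\mathcal D_L$, provided $m_L\ge\|\mathbf z^*\|_0$ for some Lasso solution $\mathbf z^*$.*

The reconstruction uses one unit for each $z_i^*\ne0$, with last amplitude $\sqrt{|z_i^*|}$ and outer weight $\operatorname{sign}(z_i^*)\sqrt{|z_i^*|}$. Some Lasso solution has linearly independent active features, so $m_L\ge N$ always suffices. We write $p_L$ for the Lasso value at depth $L$.

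## 3 Main Results

This section describes the planar dictionary, compares it with the dictionaries at smaller depths, and then shows how far the result can extend. Proofs are in Appendix A.

**Definition 3.1.** *The* separation set $\mathbf H^{(m)}(\mathbf X)$ *consists of the vectors $\mathbf h\in\{-1,1\}^N$ with the following property. There are $m$ hyperplanes, containing no sample, such that any two samples with $h_n\ne h_{n'}$ lie on opposite sides of at least one of them.*

For $d=1$ these are the vectors with at most $m$ switches. Thus [1, Theorem 3.4] says that $\mathcal D_L=\mathbf H^{(m)}(\mathbf X)$ when $d=1$ and $L\ge3$.

**Theorem 3.2.** *For arbitrary 2-D data, every width $m\ge1$ and every depth $L\ge5$,*

$$\mathcal D_L=\mathbf H^{(m)}(\mathbf X).$$

*Hence training is equivalent to the Lasso problem with dictionary $\mathbf H^{(m)}(\mathbf X)$, provided $m_L\ge\|\mathbf z^*\|_0$.*

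On the line, the first layer creates at most $m+1$ intervals, and one neuron can label them freely. In the plane it creates about $m^2/2$ cells, but later layers still have only $m$ neurons. The next lemma shows how these neurons share the work.

**Lemma 3.3.** *Every $\{0,1\}$-coloring $\chi$ of the cells of $m$ lines in general position can be written as*

$$\chi=c\oplus g_1\oplus\cdots\oplus g_m,$$

*where $c\in\{0,1\}$ and $g_k$ is a gate in $s_1,\dots,s_k$. The gate $g_k$ has weight $k$ on $s_k$, and its other weights lie in $\{-1,0,1\}$.*

The lemma gives the reconstruction of a feature. The first layer computes $s_1,\dots,s_m$, and the second computes $g_1,\dots,g_m$. The third layer and the output neuron compute

$$t_j=\mathbf 1\Big\{\sum_{k=1}^m g_k\ge j\Big\}\quad(1\le j\le m),\qquad \sigma\Big((-1)^c\Big(\sum_{j=1}^m(-1)^{j+1}t_j-\tfrac12\Big)\Big). \tag{3}$$

The alternating sum is the usual threshold formula for parity, so the output is $2\chi-1$.

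Next we measure what is lost below depth 5.

**Theorem 3.4.** *Let $d=2$.*

*(a) For all $m$, $\mathbf X$, $\mathbf y$ and $\beta$, we have $p_5\le p_4\le3p_5$.*

*(b) For every $m\ge2$, there are $\mathbf X$, $\mathbf y\ne\mathbf 0$ and $\beta$ such that*

$$p_3\ge\sqrt{\frac{m}{160\ln m}}\;p_5 .$$

The least depth at which all planar dictionaries have frozen is therefore 4 or 5. A standard counting argument shows that no such depth exists in three dimensions.

**Proposition 3.5.** *Let $d\ge3$, $m\ge3$ and $L\ge3$. There are $\mathbf X$, $\mathbf y\ne\mathbf 0$, $\beta$ and a depth $L'$ such that, at width $m$,*

$$p_L\ge\sqrt{\frac{m}{288\,L\ln m}}\;p_{L'} .$$

Theorem 3.2 also links training to *red–blue separation*, the problem of deciding whether $m$ lines can separate every red point from every blue point among $N$ points in the plane. This problem is NP-hard [14]. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $g(m)N^{o(m/\log m)}$ for any computable $g$ [15].

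**Corollary 3.6.** *Fix $L\ge5$ and $\beta=1$. Given $m$, rational 2-D data and $\mathbf y\in\{-1,1\}^N$, it is NP-hard to distinguish $p_L\le1-\frac1{2N}$ from $p_L\ge1$. Under ETH, this cannot be done in time $g(m)N^{o(m/\log m)}$ for any computable $g$.*

## 4 Exact solution for 1-D data with arbitrary labels

In this section $d=1$ and $L\ge3$, so the columns of $\mathbf A$ are the sign vectors with at most $m$ switches. We solve (1) without forming $\mathbf A$. Proofs are in Appendix B.

Extend each $\mathbf f\in\mathbb R^N$ by $f_{n+N}=(-1)^mf_n$, and define

$$V(\mathbf f)=\sum_{n=1}^N|f_{n+1}-f_n|,\qquad R(\mathbf f)=\max\Big\{\|\mathbf f\|_\infty,\ \frac{V(\mathbf f)}{2m}\Big\}.$$

**Lemma 4.1.** *For every $\mathbf f\in\mathbb R^N$,*

$$\min\{\|\mathbf z\|_1:\mathbf A\mathbf z=\mathbf f\}=R(\mathbf f).$$

*There is a minimizer with at most $N$ nonzero coefficients, which can be computed in $O(N\log N)$ operations. The switches of each of its features can then be listed in $O(m\log N)$ operations.*

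The optimal fit is therefore the unique solution $\mathbf f^*$ of

$$\min_{\mathbf f\in\mathbb R^N}\ \tfrac12\|\mathbf f-\mathbf y\|_2^2+\beta R(\mathbf f). \tag{4}$$

To describe it, take $0\le\lambda\le\beta/(2m)$ and put $\mu(\lambda)=\beta-2m\lambda$. Define

$$\mathbf u(\lambda)=\arg\min_{\mathbf u}\ \tfrac12\|\mathbf u-\mathbf y\|_2^2+\lambda V(\mathbf u),$$

$$c(\lambda)=\min\Big\{c\ge0:\ \sum_{n=1}^N(|u_n(\lambda)|-c)_+\le\mu(\lambda)\Big\}.$$

Let $\mathbf f(\lambda)$ be $\mathbf u(\lambda)$ with its entries clipped to $[-c(\lambda),c(\lambda)]$, and let

$$\Delta(\lambda)=V(\mathbf f(\lambda))-2m\|\mathbf f(\lambda)\|_\infty .$$

**Theorem 4.2.** *The function $\Delta$ is continuous and nonincreasing. The optimal fit is $\mathbf f^*=\mathbf f(\lambda^*)$, where*

- *$\lambda^*=0$ if $\Delta(0)\le0$;*
- *otherwise, $\lambda^*=\beta/(2m)$ if $\Delta(\beta/(2m))\ge0$;*
- *otherwise, $\lambda^*$ is any zero of $\Delta$.*

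*The fit and the optimal value can be computed exactly with $O(N\log N)$ arithmetic operations and comparisons, uniformly in $m$, $L$, $\mathbf y$ and $\beta$.*

Lemma 4.1 converts $\mathbf f^*$ to a Lasso solution, and [1, Lemma 3.12] converts that solution to a network. Theorem 4.2 also applies to the tree networks of [1, Theorem 3.5], with $m$ replaced by their number of allowed switches.

**Example.** Let $\mathbf y$ be a $\pm1$ square wave with $k$ periods of length $T$. The solution paths in [1] cover features with one switch and features with at least $2k-1$ switches. For every even $m\le2k$, the block formula (7) below gives $\mathbf u(\lambda)=(1-4\lambda/T)_+\mathbf y$. Since $V(\mathbf y)=4k$, we have $\Delta\ge0$, and so

$$\mathbf f^*=\Big(1-\frac{2\beta}{mT}\Big)_+\mathbf y .$$

The reconstruction also gives a guarantee when the condition $m_L\ge\|\mathbf z^*\|_0$ fails.

**Corollary 4.3.** *For any number $m_L=k\ge1$ of units, the value of (2) lies between $p_L$ and $p_L+N R(\mathbf f^*)^2/(2k^2)$.*

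## 5 Conclusion

Rectangular sign networks have a width-independent freezing depth exactly in dimensions one and two. In both cases the frozen dictionary is the separation set. Its Lasso problem can be solved in near-linear time on the line and is NP-hard in the plane. We have not determined whether the planar dictionary already freezes at depth 4, and our hardness result does not cover depths 3 and 4.

## Appendix

## A Proofs of results in Section 3

### A.1 Depth five

*Proof of Lemma 3.3.* We use induction on the number $k$ of lines. With no lines, $\chi$ is constant.

The first $k-1$ lines cut line $k$ into open edges $e_0,\dots,e_{k-1}$, listed in order. Let $\delta_j\in\{0,1\}$ be the sum modulo 2 of the colors on the two sides of $e_j$.

For $1\le j<k$, let line $i$ be the one that separates $e_{j-1}$ from $e_j$. Choose $b_j\in\{s_i,1-s_i\}$ so that $b_j=0$ on $e_0,\dots,e_{j-1}$ and $b_j=1$ on the later edges. Put

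$$a=\delta_0+\sum_{j=1}^{k-1}(\delta_j-\delta_{j-1})b_j,\qquad g_k=\mathbf 1\{a-k(1-s_k)\ge\tfrac12\}.$$

This gate has the stated weights. Since $a\le k$ everywhere, $g_k=0$ whenever $s_k=0$. On both cells bordering $e_j$, the sum telescopes to $a=\delta_j$. Hence $g_k=\delta_j$ on the one with $s_k=1$. It follows that $\chi\oplus g_k$ takes the same value on both sides of every $e_j$.

Each cell of the first $k-1$ lines is convex. Line $k$ either misses it or splits it in two along a single edge $e_j$. So $\chi\oplus g_k$ is a coloring of the cells of the first $k-1$ lines, and the induction hypothesis applies to it. ∎

*Proof of Theorem 3.2.* Samples with equal first-layer outputs have equal unit outputs. We may shift the first-layer biases so that no sample lies on a neuron's line, and represent a constant neuron by a line far from the data. This shows $\mathcal D_L\subset\mathbf H^{(m)}(\mathbf X)$ for every $L$.

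Conversely, let $\mathbf h\in\mathbf H^{(m)}(\mathbf X)$. Its $m$ lines avoid the samples, so they can be perturbed into general position without changing any sample's code. Give the cell containing sample $n$ the color $(1+h_n)/2$, and color empty cells arbitrarily. Definition 3.1 makes this coloring well defined. Lemma 3.3 and (3) give $\mathbf h\in\mathcal D_5\subset\mathcal D_L$. The equivalence follows from Lemma 2.1. ∎

### A.2 Depth four

Fix $m\ge2$ lines in general position, and let $S\subset\{0,1\}^m$ be the set of codes of their cells. Call $F\subset S$ a *flat* if $F=S\cap\operatorname{aff}F$, where $\operatorname{aff}$ denotes the affine hull.

**Lemma A.1.** *Let $F$ be a nonempty flat with $\dim\operatorname{aff}F=k$. Partition $S\setminus F$ into classes, placing $\mathbf v$ and $\mathbf v'$ together when $\operatorname{aff}(F\cup\{\mathbf v\})=\operatorname{aff}(F\cup\{\mathbf v'\})$. There are at least $\binom{m-k}2$ classes.*

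*Proof.* Choose a set $I$ of $k$ coordinates that parametrize $\operatorname{aff}F$. Then $\operatorname{aff}F$ is the common zero set of functions

$$\phi_j(\mathbf s)=s_j-(\text{an affine function of }(s_i)_{i\in I}),\qquad j\notin I.$$

Two points of $S\setminus F$ are in the same class exactly when their vectors $(\phi_j)_{j\notin I}$ are proportional.

The four cells around the crossing of lines $i$ and $i'$ have all four values of $(s_i,s_{i'})$ and agree in the other coordinates. The alternating sum over these cells therefore extracts the coefficient of $s_is_{i'}$ from any polynomial of degree at most 2.

Take $i<i'$ and $j<j'$, all outside $I$. The coefficient of $s_is_{i'}$ in $\phi_j\phi_{j'}$ is 1 if $(i,i')=(j,j')$ and 0 otherwise. Hence the $\binom{m-k}2$ products $\phi_j\phi_{j'}$ are linearly independent as functions on $S$.

The matrix of their values, with one row for each point of $S$, thus has rank $\binom{m-k}2$. Rows indexed by $F$ vanish, and rows in the same class are proportional. So the rank is at most the number of classes. ∎

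**Lemma A.2.** *Let $P\subset S$ carry nonnegative weights. Some flat $F\subset P$ has at least a fraction $1/m$ of the total weight.*

*Proof.* Assume $P\ne\emptyset$. Given a nonempty flat $F\subset P$, call $\mathbf v\in P$ *blocked* if $\mathbf v\in F$ or if the class of $\mathbf v$ contains a point outside $P$. If $\mathbf v\in P$ is not blocked, adding its class to $F$ gives a flat inside $P$ of one higher dimension.

We claim that a flat of dimension $k$ blocks at most $(k+1)m$ points. For $k=0$ it blocks only itself, since no three vertices of a cube are collinear. For $k\ge1$, select one representative of each class, from outside $P$ whenever possible. No representative is blocked. By Lemma A.1, the number of blocked points is at most

$$|S|-\binom{m-k}2=1+m+\sum_{i=1}^k(m-i)\le(k+1)m .$$

Let $w_1\ge w_2\ge\cdots$ be the weights, padded with zeros. Start with a heaviest point, and repeatedly add the class of a heaviest unblocked point of $P$. After $j$ choices, at most $jm$ points are blocked. So if $|P|>jm$, there is a next choice, and it has weight at least $w_{jm+1}$. The final flat has weight at least

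$$\sum_{j\ge0}w_{jm+1}\ge\frac1m\sum_iw_i .\qquad∎$$

*Proof of Theorem 3.4(a).* The inclusion $\mathcal D_4\subset\mathcal D_5$ gives $p_5\le p_4$. For $m=1$ the two dictionaries coincide, so let $m\ge2$ and $q=\lfloor m/2\rfloor$.

Let $\mathcal G$ be the set of functions $S\to\{-1,1\}$ computed by one layer of $m$ gates and an output neuron. It is closed under negation.

For a flat $F$, a generic affine function $\phi$ vanishing on $F$ is nonzero on $S\setminus F$. For small $\varepsilon>0$, we then have

$$\mathbf 1_F=\mathbf 1\{\phi\ge0\}-\mathbf 1\{\phi\ge\varepsilon\}\quad\text{on }S.$$

Thresholding a sum of such differences shows that $2\cdot\mathbf 1_U-1\in\mathcal G$ whenever $U$ is a union of at most $q$ flats.

Let $\boldsymbol\omega\in\mathbb R^S$. Apply Lemma A.2 $q$ times, each time to the uncovered points where $\omega>0$. The fraction of positive weight left uncovered is at most $(1-1/m)^q$. This is at most $2/3$, because

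$$(1-1/m)^{-q}\ge1+\frac q{m-1}\ge\frac32 .$$

Do the same for $-\boldsymbol\omega$. We obtain $g_+,g_-\in\mathcal G$ with $\langle\boldsymbol\omega,(g_+-g_-)/2\rangle\ge\|\boldsymbol\omega\|_1/3$. Thus

$$\max_{g\in\mathcal G}\langle\boldsymbol\omega,g\rangle\ge\tfrac13\|\boldsymbol\omega\|_1\quad\text{for every }\boldsymbol\omega .$$

By convex separation, $[-1,1]^S\subset3\operatorname{conv}\mathcal G$.

Every $\mathbf h\in\mathcal D_5$ comes from a coloring of such an arrangement, by the proof of Theorem 3.2. So $\mathbf h$ is a combination of features in $\mathcal D_4$ with coefficients of $\ell_1$ norm at most 3. Substituting these combinations into a depth-5 Lasso solution preserves the fit and at most triples the penalty. ∎

### A.3 Lower bounds

**Lemma A.3.** *Let $\mathbf y\in\{-1,1\}^N$ and $\rho>0$. If $|\mathbf y^T\mathbf h|\le\rho$ for all $\mathbf h\in\mathcal D_L$, then*

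$$p_L\ge\frac{\beta N}\rho-\frac{\beta^2N}{2\rho^2}.$$

*Proof.* Put $\boldsymbol\omega=\beta\mathbf y/\rho$. For every $\mathbf z$,

$$\tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2\ge\boldsymbol\omega^T(\mathbf y-\mathbf A\mathbf z)-\tfrac12\|\boldsymbol\omega\|_2^2,\qquad \beta\|\mathbf z\|_1\ge\boldsymbol\omega^T\mathbf A\mathbf z .$$

Add the two inequalities. ∎

**Lemma A.4.** *If $\mathcal D_{L'}=\{-1,1\}^N$, then some $\mathbf y\in\{-1,1\}^N$ and $\beta>0$ give*

$$\frac{p_L}{p_{L'}}\ge\sqrt{\frac N{8\ln|\mathcal D_L|}}.$$

*Proof.* Put $\rho=\sqrt{2N\ln|\mathcal D_L|}$. For a uniformly random sign vector $\mathbf y$, the sub-Gaussian maximal inequality gives $\mathbb E\max_{\mathbf h\in\mathcal D_L}\mathbf y^T\mathbf h\le\rho$. Since $\mathcal D_L$ is symmetric, some $\mathbf y$ satisfies the hypothesis of Lemma A.3. With $\beta=\rho$, that lemma gives $p_L\ge N/2$. Using $\mathbf y$ itself as a feature gives $p_{L'}\le\rho$. ∎

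A neuron with $k$ inputs produces at most $2\sum_{i\le k}\binom{N-1}i\le N^{k+1}$ patterns on $N$ given input vectors [16]. Multiplying these bounds over the neurons of a unit, layer by layer, bounds $|\mathcal D_L|$.

*Proof of Theorem 3.4(b).* Place one sample in each cell of $m$ lines in general position. Then $m^2/2\le N\le m^2$, and $\mathcal D_5=\{-1,1\}^N$ by Theorem 3.2. Also $|\mathcal D_3|\le N^{3m}N^{m+1}$, so $\ln|\mathcal D_3|\le10m\ln m$. Apply Lemma A.4. ∎

*Proof of Proposition 3.5.* It suffices to take $d=3$. Place one sample in each cell of $m$ planes in general position. Then $N=\sum_{i\le3}\binom mi$ lies in $[m^3/6,m^3]$. A unit has at most $Lm$ neurons, each with at most $m$ inputs, so $\ln|\mathcal D_L|\le6Lm^2\ln m$. By Lemma A.4, it remains to realize every labeling at some depth $L'$.

For $\mathbf v,\mathbf v'\in\{0,1\}^m$, one layer of width $m$ can send $\mathbf v$ to $\mathbf v'$ and fix all other codes. To see this, let $H(\mathbf s)$ be the Hamming distance to $\mathbf v$, which is affine on the cube. As gate $i$, use

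$$\begin{cases}s_i&\text{if }v_i=v_i',\\ \mathbf 1\{ms_i-H(\mathbf s)\ge0\}&\text{if }(v_i,v_i')=(0,1),\\ \mathbf 1\{H(\mathbf s)-m(1-s_i)\ge1\}&\text{if }(v_i,v_i')=(1,0).\end{cases}$$

Given a nonconstant labeling, choose one code of each label. Send every other code to the chosen code with its label, one layer at a time. An output neuron then distinguishes the two remaining codes. Constant labelings are immediate, so $L'=N+1$ works. ∎

*Proof of Corollary 3.6.* Encode a red–blue instance by $\mathbf y\in\{-1,1\}^N$. By Theorem 3.2, it is separable by $m$ lines exactly when $\mathbf y\in\mathcal D_L$. In that case, the coefficient $1-1/N$ on the feature $\mathbf y$ gives $p_L\le1-1/(2N)$. Otherwise Lemma A.3 applies with $\rho=N-1$ and gives

$$p_L\ge\frac N{N-1}-\frac N{2(N-1)^2}\ge1 .$$

The reduction keeps the points and the parameter $m$, so both lower bounds transfer. ∎

## B Proofs of results in Section 4

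### B.1 The penalty and the reconstruction

*Proof of Lemma 4.1.* For a feature $\mathbf h$, the number of sign changes in $h_1,\dots,h_{N+1}$ is at most $m+1$ and has the parity of $m$. It is therefore at most $m$, so $R(\mathbf h)=1$. Since $R$ is a norm, $R(\mathbf A\mathbf z)\le\|\mathbf z\|_1$.

For the converse, the case $\mathbf f=\mathbf 0$ is trivial, so scale to $R(\mathbf f)=1$. Put $\pi_n=(1+f_n)/2\in[0,1]$. Define nondecreasing sequences by $U_1=\pi_1$, $D_1=0$ and

$$U_{n+1}=U_n+(\pi_{n+1}-\pi_n)_+,\qquad D_{n+1}=D_n+(\pi_n-\pi_{n+1})_+\qquad(1\le n\le N).$$

Then $U_n-D_n=\pi_n$. For $\tau\in[0,1)$, set

$$h_n(\tau)=2\big(\lfloor U_n+\tau\rfloor-\lfloor D_n+\tau\rfloor\big)-1\in\{-1,1\}.$$

Since $\int_0^1\lfloor a+\tau\rfloor\,d\tau=a$, we have $\int_0^1\mathbf h(\tau)\,d\tau=\mathbf f$.

*Number of switches.* Each switch of $\mathbf h(\tau)$ requires one of the two floors to increase. So the number of switches is at most

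$$\lfloor U_{N+1}+\tau\rfloor+\lfloor D_{N+1}+\tau\rfloor-\lfloor U_1+\tau\rfloor-\lfloor D_1+\tau\rfloor. \tag{5}$$

We have $U_{N+1}+D_{N+1}-U_1-D_1=V(\mathbf f)/2\le m$. Also $\pi_{N+1}=\pi_1$ for even $m$, and $\pi_{N+1}=1-\pi_1$ for odd $m$. Hence

$$\begin{aligned}&U_{N+1}-U_1\le\tfrac m2,&&D_{N+1}-D_1\le\tfrac m2&&(m\text{ even}),\\ &U_{N+1}-D_1\le\tfrac{m+1}2,&&D_{N+1}-U_1\le\tfrac{m-1}2&&(m\text{ odd}).\end{aligned} \tag{6}$$

These bounds are integers, so they also bound the corresponding differences of floors. Thus (5) is at most $m$, and every $\mathbf h(\tau)$ is a feature. This writes $\mathbf f$ as a convex combination of features and proves the formula.

*Number of features.* The vector $\mathbf h(\tau)$ changes only where $-\tau$ is congruent modulo 1 to some $U_n$ or $D_n$ with $n\le N$. At each step at most one sequence changes, so the sets $\{U_n\}_{n\le N}$ and $\{D_n\}_{n\le N}$ have sizes summing to at most $N+1$.

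Two of these elements are congruent modulo 1. If some $|f_n|=1$, then $U_n-D_n$ is an integer. Otherwise $V(\mathbf f)=2m$, so (6) holds with equality. Since $U_{N+1}=U_N$ or $D_{N+1}=D_N$, one of those equalities gives the congruence.

There are thus at most $N$ residues, including $D_1=0$. They cut $[0,1)$ into at most $N$ intervals, whose lengths are the coefficients and are found by sorting. For a fixed $\tau$, each of the at most $m$ increases of a floor is located by binary search. ∎

*Proof of Corollary 4.3.* Using fewer units cannot lower the training value, which gives the lower bound. For the upper bound, let $r=R(\mathbf f^*)$, which we may assume is positive. Apply the construction above to $\mathbf f^*/r$. For $\tau$ uniform on $[0,1)$, put

$$\hat{\mathbf f}=\frac rk\sum_{j=0}^{k-1}\mathbf h\Big(\frac{\tau+j}k\Big).$$

This fit uses $k$ units, has penalty $\beta r$, and has mean $\mathbf f^*$. Hermite's identity $\sum_{j<k}\lfloor a+j/k\rfloor=\lfloor ka\rfloor$ gives

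$$\hat f_n=\frac{2r}k\big(\lfloor kU_n+\tau\rfloor-\lfloor kD_n+\tau\rfloor\big)-r .$$

The difference of floors takes at most two consecutive integer values, so $\operatorname{Var}\hat f_n\le r^2/k^2$. The expected objective is therefore at most $p_L+Nr^2/(2k^2)$, and some $\tau$ meets this bound. ∎

### B.2 The solver

The next lemma is the path argument of [11, 12], carried out on a cycle.

**Lemma B.1.** *The path $\mathbf u(\lambda)$, $\lambda\ge0$, is continuous and piecewise affine with at most $2N$ knots. The knots can be computed in $O(N\log N)$ operations. After that, the affine piece at any given $\lambda$ can be computed in $O(N)$ operations.*

*Proof.* Extend $\mathbf y$ to the cycle $\mathbb Z_{2N}$ by $y_{n+N}=(-1)^my_n$. On this cycle, minimize

$$\tfrac12\sum_n(u_n-y_n)^2+\lambda\sum_n|u_{n+1}-u_n| .$$

By symmetry and uniqueness, the minimizer satisfies $u_{n+N}=(-1)^mu_n$. On such vectors the objective is twice the one defining $\mathbf u(\lambda)$, so the two minimizers agree.

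A vector $\mathbf u$ is optimal exactly when there are numbers $t_n$ with

$$u_n-y_n=t_n-t_{n-1},\qquad |t_n|\le\lambda,$$

and with $t_n=\lambda\operatorname{sign}(u_{n+1}-u_n)$ at every jump of $\mathbf u$.

Suppose these conditions hold at some $\lambda$ and $\mathbf u$ is not constant. Set $\dot t_n=\operatorname{sign}(u_{n+1}-u_n)$ at the jumps, and interpolate $\dot t_n$ linearly in $n$ between consecutive jumps. Put $\dot u_n=\dot t_n-\dot t_{n-1}$. Then $|\dot t_n|\le1$, and $\dot u_n$ is constant on each block between jumps. Moving with these velocities as $\lambda$ grows preserves the conditions until a jump closes. Once $\mathbf u$ is constant, it stays optimal.

So jumps never reopen or change sign, and there are at most $2N$ closing events. Let $\eta_n=\operatorname{sign}(y_{n+1}-y_n)$. Summing the conditions over a block $B=\{a,\dots,b\}$ bounded by jumps shows that its value is

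$$\frac1{|B|}\Big(\sum_{n\in B}y_n+\lambda(\eta_b-\eta_{a-1})\Big). \tag{7}$$

If no jumps remain, the value is the mean of the extended target.

A merge changes the closing times of only the two neighboring jumps. A heap therefore finds all closing times in $O(N\log N)$ operations. For a given $\lambda$, one scan recovers the blocks and evaluates (7). ∎

*Proof of Theorem 4.2.* Write $\mu=\mu(\lambda)$ and define

$$J_\lambda(\mathbf f)=\tfrac12\|\mathbf f-\mathbf y\|_2^2+\lambda V(\mathbf f)+\mu\|\mathbf f\|_\infty .$$

*The clipped vector minimizes $J_\lambda$.* Write $\mathbf u=\mathbf u(\lambda)$ and $\mathbf f=\mathbf f(\lambda)$. Clipping is odd and nondecreasing. So each difference $f_{n+1}-f_n$, including the one at $n=N$, is zero or has the sign of $u_{n+1}-u_n$. Hence

$$\mathbf y-\mathbf u\in\lambda\,\partial V(\mathbf u)\subset\lambda\,\partial V(\mathbf f).$$

If $c(\lambda)>0$, then $\mathbf u-\mathbf f$ has $\ell_1$ norm $\mu$, is supported where $|f_n|$ is maximal, and has the signs of $\mathbf f$ there. If $c(\lambda)=0$, then $\mathbf f=\mathbf 0$ and $\|\mathbf u\|_1\le\mu$. In both cases $\mathbf u-\mathbf f\in\mu\,\partial\|\mathbf f\|_\infty$. Adding the two inclusions gives $\mathbf 0\in\partial J_\lambda(\mathbf f)$.

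*Choice of $\lambda$.* Let $v_1\ge\dots\ge v_N$ be the sorted values $|u_n|$. Then

$$c(\lambda)=\max\Big\{0,\ \max_{1\le j\le N}\frac{v_1+\dots+v_j-\mu}j\Big\}.$$

So $c$, $\mathbf f$ and $\Delta$ are continuous in $\lambda$.

The coefficient of $\lambda$ in $J_\lambda$ is $V-2m\|\cdot\|_\infty$. Adding the optimality inequalities at $\lambda$ and $\lambda'$ gives

$$(\lambda-\lambda')(\Delta(\lambda)-\Delta(\lambda'))\le0 .$$

Thus $\Delta$ is nonincreasing, and the stated $\lambda^*$ exists.

For every vector, $\lambda V+\mu\|\cdot\|_\infty\le\beta R$. In each of the three cases defining $\lambda^*$, equality holds at $\mathbf f(\lambda^*)$. So $\mathbf f(\lambda^*)$ minimizes a lower bound on the objective of (4) and attains that bound. It therefore solves (4).

*Running time.* After the preprocessing of Lemma B.1, one evaluation of $\Delta$ costs $O(N)$ operations. Indeed, $c(\lambda)$ is found by testing the median of the undecided values $|u_n|$ and discarding half of them, while keeping the count and sum of those known to be clipped.

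First test the two endpoints. If neither is $\lambda^*$, each further evaluation either finds a zero of $\Delta$, in which case we stop, or tells us on which side the zeros lie. Narrow the interval in three stages.

1. Binary search over the knots of $\mathbf u$. On the remaining interval, every $u_n(\lambda)$ is affine.
2. Apply Cole's parametric sorting [13]. Given $n$ affine functions and a test of cost $T$ that compares any $\lambda$ with $\lambda^*$, it sorts the functions at $\lambda^*$ in $O((n+T)\log n)$ operations. Unless a test hits $\lambda^*$, this order holds on the whole interval left by the tests. Applied to the functions $\pm u_n$, it makes $v_1,\dots,v_N$ affine on that interval.
3. Set $v_{N+1}=0$. Sort the isolated roots of the $N$ affine equations
$$\sum_{i\le j}(v_i-v_{j+1})=\mu(\lambda),\qquad 1\le j\le N,$$
and binary search over them.

On the final interval, either $c=0$ throughout, or there is a fixed $j$ with $c=(v_1+\dots+v_j-\mu)/j$ and $v_{j+1}\le c\le v_j$. In both cases $\mathbf f(\lambda)$ is affine, its successive differences keep their weak signs, and $\|\mathbf f(\lambda)\|_\infty=c(\lambda)$. So $\Delta$ is affine there, and one linear equation gives $\lambda^*$. Each stage costs $O(N\log N)$ operations. ∎
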